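# Minimax Detection of Random Anomalies in Locally Balanced Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedding models explain balance in signed networks by the triangle inequality, but to detect anomalous edges they also assume a low-dimensional latent space and structured anomalies. This paper studies what can be done without these two assumptions. The graph is arbitrary, its underlying signs are weakly balanced on cycles of length at most $\ell$, and anomalies flip signs independently with probability $\eta<1/2$. With $n$ nodes, $m$ edges and $k=\lfloor \ell/2\rfloor$, the minimax number of misclassified edges is shown to be at most
$$\min\Big\{\eta m,\ \frac{n(n\eta)^{1/k}}{(1-2\eta)^{1-1/k}}+\frac{n}{(1-2\eta)^2}\Big\}$$
up to logarithmic factors. In the worst case over graphs, this bound is sharp for $k=1,2,3,5$, and for every other $k$ under Erdős' girth conjecture. For fixed $k\ge2$ and known $\eta\le1/4$, a polynomial-time algorithm identifies almost all anomalies once the average degree exceeds the resulting threshold $n^{1/k}\eta^{-(1-1/k)}$ by a polylogarithmic factor. For fixed $k\ge2$ and fixed $\eta$, a convex embedding reaches the threshold with no logarithmic loss.

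## 1 Introduction

A signed network records whether each relation is friendly or hostile. Its main organizing principle is balance theory (Cartwright and Harary, 1956). In the weak form of Davis (1967), the theory rules out cycles with exactly one negative edge. Real networks violate this rule, and a basic task is to identify the edges responsible.

Zhang and Wang (2022) address this task by decomposing the network into a Euclidean distance component and an anomaly component. They motivate the first by the triangle inequality, which keeps two friends of the same node from being far apart. Their guarantees use much more than this inequality. The latent space has low dimension, the network is dense, and the anomalies form a low-rank matrix orthogonal to the embedding. They argue that some structure on the anomalies is needed because each pair is observed only once. Their model also treats an absent edge as a neutral relation, which can be unrealistic in sparse networks (Chen et al., 2026).

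It is thus natural to ask how far the triangle inequality itself goes. Suppose that friends are close and enemies are far apart in some metric space, about which nothing else is known. This is equivalent to weak balance on short cycles. It is much weaker than balance on all cycles, and the network need not have any communities.

Earlier recovery results rest on stronger structure. Abbe et al. (2014) and Makarychev et al. (2015) assume a global partition of the nodes. Chiang et al. (2014) use short cycles as predictors, while their recovery theory relies on the low rank implied by global balance. Huang et al. (2026) allow general metric measure spaces, but require a lower bound on the mass of balls and uniformly sampled pairs.

This paper makes three contributions, in a model where anomalies are independent sign flips. First, we determine the worst-case minimax risk up to logarithmic factors, jointly in the number of nodes, the number of edges and the flip probability. The lower bound is unconditional for $\ell\in\{3,4,5,6,7,10,11\}$. For other lengths it assumes the girth conjecture, and we show that it would imply that conjecture up to a logarithm. Second, we give a polynomial-time algorithm that reaches the detection threshold up to logarithmic factors, for a known common flip probability $\eta\le1/4$ that may tend to zero. Third, we show that balance on short cycles yields an exact bilinear embedding of small trace norm. This leads to a convex estimator that also handles unequal flip probabilities and some adversarial flips.

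Section 2 introduces the model and the estimators. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

We write $[n]=\{1,\dots,n\}$ and assume $n\ge3$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_*$ is the trace norm, and $\|\cdot\|_1$ is the sum of the absolute entries. Hamming distance is denoted by $d_H$ and Shannon entropy by $\mathsf H$. The largest number of edges in an $n$-node graph with no cycle of length at most $\ell$ is denoted by $\mathrm{ex}_\ell(n)$. Constants $c,C$ are universal unless stated otherwise, and $c_k,C_k$ depend only on $k$.

## 2 Locally Balanced Signed Networks

### 2.1 Embedding Model

Let $G=([n],E)$ be an observed simple graph with $m$ edges. Nothing is assumed about how $G$ arises. For $\ell\ge3$, call $\sigma\in\{\pm1\}^E$ *$\ell$-balanced* if no cycle of length at most $\ell$ has exactly one negative edge. Let $\Sigma_\ell(G)$ be the set of such signings, and put $k=\lfloor\ell/2\rfloor$. The *positive distance* is the graph distance in the subgraph of positive edges.

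**Lemma 1.** *A signing is $\ell$-balanced if and only if there is a metric $\rho$ on $[n]$ with $\rho\le1$ on positive edges and $\rho>\ell-1$ on negative edges. In that case, if $u$ and $u'$ have positive distance at most $2k-2$, then $\sigma_{vu}=\sigma_{vu'}$ for every common neighbor $v$.*

We observe
$$y_e=\sigma_e(1-2a_e),\qquad e\in E,$$
where $a_e\in\{0,1\}$ indicates an anomaly. An estimate $\hat\sigma$ flags the edges with $y_e\ne\hat\sigma_e$. Hence $d_H(\hat\sigma,\sigma)$ is the number of false discoveries plus the number of missed anomalies. Throughout, $\eta\in(0,1/2)$ bounds the flip probabilities, and $\gamma=1-2\eta$.

### 2.2 Estimation Formulation

The statistical bounds use
$$\hat\sigma\in\operatorname*{arg\,min}_{\tau\in\mathcal N}d_H(\tau,y).\tag{1}$$
For $\eta\le1/8$ we take $\mathcal N=\Sigma_\ell(G)$. For $\eta>1/8$ we take the covering set of Lemma 3 below, with $t=1/\gamma$. We do not know how to compute these estimators efficiently.

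### 2.3 Computation

Both algorithms begin by equalizing degrees. Put $\Delta=\lceil2m/n\rceil$, and split each node $v$ into $\lceil\deg(v)/\Delta\rceil$ copies with at most $\Delta$ edges each. After adding isolated nodes, there are exactly $2n$ nodes. Splitting cannot shorten positive distances, so it preserves balance.

**Convex embedding.** Over symmetric matrices $X$ with $X_e\in[0,1]$ for $e\in E$, solve the semidefinite program
$$\max_X\ \sum_{e\in E}y_eX_e-\lambda\|X\|_*,\qquad\lambda=C_0\big(\sqrt{\eta\Delta}+\sqrt{\log n}\big).\tag{2}$$
Set $\hat\sigma_e=+1$ exactly when $\hat X_e\ge1/2$. This program does not use $\ell$.

**Walk certification.** The second algorithm is designed for rare anomalies. It has parameters $\theta,p,B,T$, specified in Appendix D. Initially all edges are *active*. To *release* an edge is to set $\hat\sigma_e=y_e$ and deactivate it.

A *draw* gives each active edge, independently, at most one label from $[B]$, each label having probability $p$. It then releases the labelled edges. For a sign $s$, let $Z^{s,i}$ be the symmetric matrix supported on the edges with label $i$, with entries
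$$Z^{s,i}_e=\frac{1\{y_e=s\}-y'_e}{p\gamma},$$
where the $y'_e$ are independent simulated Bernoulli$(\eta)$ variables. A *round* has four steps.

1. While some node has between $1$ and $\theta\Delta$ active edges, release these edges.
2. Assign each active edge an independent uniform *layer* in $[k]$. A subscript $j$ denotes restriction to layer $j$.
3. Make a draw. For each sign $s$ and each $1\le a<b\le k$, let $P_{s,a,b}(v,w)$ indicate that $(Z_a^{s,i}Z_{a+1}^{+,i}\cdots Z_b^{+,i})(v,w)>0$ for all $i\in[B]$.
4. Make a new draw. Give an active edge $vu$ the sign $s$, and deactivate it, if for some $a<b$,
$$\sum_w(Z_{a+1}^{+,i}\cdots Z_b^{+,i})(u,w)\,P_{s,a,b}(v,w)>0\quad\text{for all }i\in[B].$$

The algorithm runs one *phase* for each $D=\Delta,\Delta/2,\Delta/4,\dots$ with $D\ge\theta\eta\Delta$. A phase performs $T$ rounds and one further draw. It then releases all active edges at nodes whose row sum in $Z^{+,1}$ is at least $D/3$. Edges still active after the last phase are declared negative.

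## 3 Theory

We use the following conditions.

**Condition A1.** $\sigma\in\Sigma_\ell(G)$.

**Condition A2.** The $a_e$ are independent, with $2\eta-\frac12\le\Pr(a_e=1)\le\eta$.

**Condition A3.** For every $N\ge2$, some bipartite graph on $N$ nodes has girth at least $2k+2$ and at least $c_kN^{1+1/k}$ edges.

The lower bound in A2 is vacuous when $\eta\le1/4$. In general, A2 says that the biases $\sigma_e\mathbb Ey_e$ lie in $[\gamma,2\gamma]$. Condition A3 is the girth conjecture of Erdős (1964), and it is used only for lower bounds. It is trivial for $k=1$ and known for $k=2,3,5$ (Reiman, 1958; Benson, 1966).

We first give two structural consequences of local balance.

**Lemma 2.** *Suppose A1 holds and $k\ge2$. There are matrices $U,V$ with $\|U\|_F^2=n$ and $\|V\|_F^2\le n^{1+1/k}$ such that $X=UV^\top+VU^\top$ satisfies $X_e=(1+\sigma_e)/2$ for every $e\in E$. In particular, $\|X\|_*\le2n^{1+1/(2k)}$.*

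**Lemma 3.** *Let $k\ge2$, $t\ge1$ and $L=4+4\log n$. For every $G$, there is a set $\mathcal N\subset\{\pm1\}^E$ with*
$$\log|\mathcal N|\le C\{n+(n/t)^{1+1/k}\}\log^4n$$
*such that every $\sigma\in\Sigma_\ell(G)$ is within Hamming distance $Ln^{1+1/k}t^{1-1/k}$ of $\mathcal N$.*

For $1\le m\le\binom n2$, define the minimax risk
$$R_\ell(n,m,\eta)=\max_G\ \inf_{\hat\sigma}\ \sup\ \mathbb E\,d_H(\hat\sigma,\sigma).$$
The maximum is over graphs with $n$ nodes and at most $m$ edges. The supremum is over signings and flip probabilities satisfying A1 and A2. Put
$$\psi=\frac{n(n\eta)^{1/k}}{\gamma^{1-1/k}}+\frac n{\gamma^2}.$$

**Theorem 1.** *For all $\ell\ge3$ and $0<\eta<1/2$,*
$$R_\ell(n,m,\eta)\le C\min\{\eta m,\ \psi\log^4n\}.$$
*If A3 holds, and in particular if $k\in\{1,2,3,5\}$, then*
$$R_\ell(n,m,\eta)\ge c_k\min\{\eta m,\ \psi\}.$$

With a common flip probability $\eta$, flagging nothing has risk $\eta m$. If $\eta m\to\infty$, a risk of $o(\eta m)$ makes both the false discovery proportion and the missed proportion vanish in probability. For $\eta\le1/4$, and under A3, Theorem 1 places the worst-case threshold for this at
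$$\frac mn\asymp n^{1/k}\eta^{-(1-1/k)},\tag{3}$$
up to logarithmic factors.

Balance on triads alone ($k=1$) gives no worst-case improvement in order over flagging nothing. Balance on cycles of length at most four already suffices for every graph whose average degree is well above $\sqrt{n/\eta}$. In dense graphs this requires only $n\,\mathrm{polylog}(n)$ anomalies. For comparison, the conditions of Zhang and Wang (2022) require far more than $n^{4/3}$ anomalous pairs, although the two models are not nested.

As $\gamma\to0$, the rate grows like $\gamma^{-(1-1/k)}$ until $\gamma\approx n^{-1/(k+1)}$, and like $\gamma^{-2}$ thereafter. The exponent $1-1/k$ also occurs for fault-tolerant spanners (Bodwin et al., 2018, 2022), whose blow-up constructions we adapt for the lower bound.

The next result does not use A3.

**Theorem 2.** *For all $\ell\ge3$ and $0<\eta<1/2$,*
$$\eta\min\{m,\mathrm{ex}_\ell(n)\}\le R_\ell(n,m,\eta)\le C_k\gamma^{-2}\min\{m,\ \mathrm{ex}_\ell(n)\log n,\ n^{1+1/k}\}.$$

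For fixed $\eta$ and $k\in\{1,2,3,5\}$, the risk therefore has the exact order $\min\{m,n^{1+1/k}\}$. For any other $k$, the lower bound of Theorem 1 would force $\mathrm{ex}_\ell(n)\ge c_kn^{1+1/k}/\log n$. Thus A3 cannot be removed without essentially proving it.

We now turn to efficient detection.

**Theorem 3.** *Fix $k\ge2$ and let $0<\epsilon<1/2$. Suppose A1 holds and the $a_e$ are independent Bernoulli$(\eta)$, with $\eta\le1/4$ known. If*
$$\frac mn\ge\Big(\frac{\log n}\epsilon\Big)^{C_k}n^{1/k}\eta^{-(1-1/k)},\tag{4}$$
*then walk certification runs in polynomial time and satisfies $\mathbb E\,d_H(\hat\sigma,\sigma)\le\epsilon\eta m$.*

**Theorem 4.** *Suppose A1 holds with $k\ge2$, and the $a_e$ are independent with $\Pr(a_e=1)\le\eta$. Let an adversary who sees $y$ flip at most $m_0$ further signs. If $C_0$ is a large universal constant, then with probability at least $1-n^{-3}$ the estimator (2) satisfies*
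$$d_H(\hat\sigma,\sigma)\le\frac C\gamma\Big\{\sqrt{(\eta m+n\log n)\,n^{1+1/k}}+m_0\Big\}.$$

Under the assumptions of Theorem 3, the threshold (3) is reached efficiently up to logarithmic factors. For fixed $\eta$ and $k$, Theorem 4 gives error $o(m)$ whenever $m/n^{1+1/k}\to\infty$ and $m_0=o(m)$.

## 4 Discussion

Independent anomalies can be identified without a latent dimension, a community structure or a low-rank anomaly model. The price is a degree requirement, governed by the length of the cycles on which balance holds.

The lower bounds concern the worst graph of a given size, and particular graphs can be easier. The efficient algorithms are shown to reach the detection threshold, but not the minimax risk above it. We also leave open the efficient threshold when $\eta\to1/2$, and when the flip probabilities tend to zero and are unknown or unequal.

## Appendix A: Structure of Locally Balanced Networks

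**Proof of Lemma 1.** If $\rho$ exists, the triangle inequality excludes a positive path of length at most $\ell-1$ between the ends of a negative edge. Conversely, for an $\ell$-balanced signing, take $\rho$ to be the positive distance truncated at $\ell$.

If $vu$ is positive, then $v$ and $u'$ have positive distance at most $2k-1\le\ell-1$. Hence $vu'$ is positive. The reverse implication follows by symmetry. ∎

The next lemma uses the ball-growing argument for spanners (Awerbuch, 1985; Peleg and Schäffer, 1989). Given an ordered partition $A_1,A_2,\dots$ of $[n]$, a *bundle of $A_i$* is the nonempty set of all edges between $A_i$ and one node in a later part.

**Lemma 4.** *Suppose A1 holds, $k\ge2$ and $\delta\ge1$. There is an ordered partition in which all edges inside parts are positive and every bundle has a single sign. Each part $A_i$ can be marked as one of two types:*

- *thin, in which case $|A_i|$ plus the number of its positive bundles is at most $\delta|A_i|$;*
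- *thick, in which case $|A_i|\ge\delta^{k-1}$.*

**Proof.** Pick an unassigned node. Let $S_r$ be its ball of radius $r$ in the positive graph on the unassigned nodes. If $|S_{r+1}|\le\delta|S_r|$ for some $0\le r\le k-2$, make $S_r$ the next part and mark it thin. Otherwise $|S_{k-1}|\ge\delta^{k-1}$, and we make $S_{k-1}$ a thick part. Repeat until all nodes are assigned. Any two nodes in a part have positive distance at most $2k-2$, so Lemma 1 gives the claims about signs. ∎

**Proof of Lemma 2.** Apply Lemma 4 with $\delta=n^{1/k}$. Thick parts have $\delta|A_i|\ge n$, so every part satisfies the inequality required of thin parts.

Let $U_{vi}=1\{v\in A_i\}$. Let $V_{vi}=1/2$ if $v\in A_i$, let $V_{vi}=1$ if $v$ defines a positive bundle of $A_i$, and let $V_{vi}=0$ otherwise. Then $\|U\|_F^2=n$ and $\|V\|_F^2\le\delta n$.

An edge inside a part has $X_e=\frac12+\frac12=1$. An edge from $A_i$ to a node $v$ in a later part has $X_e=V_{vi}$, which indicates that its bundle is positive. Finally, $\|UV^\top\|_*\le\|U\|_F\|V\|_F$. ∎

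The following lemma combines the random-walk proof of the Moore bound (Alon et al., 2002) with the exponential representation of Li and El Gamal (2018). We include the full argument.

**Lemma 5.** *Let $F$ be a graph on $[n]$ with average degree $\delta>0$, and let $k\ge2$. There is a map $\phi:[n]\to[n]$ that moves each node by $F$-distance at most $k-1$ and has the following property. If $b(u,v)$ counts the $F$-neighbors $u'$ of $v$ with $\phi(u')=\phi(u)$, and $(U,V)$ is a uniform oriented edge of $F$, then*
$$\mathbb E\log b(U,V)\ge\frac{\log(\delta^k/n)}{k-1}-\log(2+2\log n).$$

**Proof.** Let $X_0,\dots,X_k$ be the simple random walk on $F$, started from the distribution proportional to degree. Then $h=\mathsf H(X_1\mid X_0)=\log(2|F|)-\mathsf H(X_0)\ge\log\delta$. The chain rule gives
$$\mathsf H(X_j\mid X_0)=\mathsf H(X_{j-1}\mid X_0)+h-\mathsf H(X_{j-1}\mid X_j,X_0).$$
Sum over $2\le j\le k$ and use $\mathsf H(X_k\mid X_0)\le\log n$. For some $j$, the triple $(W,U,V)=(X_0,X_{j-1},X_j)$ satisfies
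$$\mathsf H(U\mid V,W)\ge\frac{\log(\delta^k/n)}{k-1}.$$

Let $p_u$ and $q_v$ be the laws of $W$ given $U=u$ and given $V=v$. Take independent standard exponentials $\omega_w$, and set $\phi(u)=\arg\min_w\omega_w/p_u(w)$. Isolated nodes are mapped to themselves. By the Markov property, $(\phi(U),U,V)$ has the law of $(W,U,V)$.

Let $J$ be the rank of $\phi(U)$ when nodes are sorted by increasing $\omega_w/q_V(w)$. Condition on $U=u$, $V=v$ and $\phi(u)=w$. The minimum value $z=\omega_w/p_u(w)$ is standard exponential. Given $z$, every other $\omega_{w'}$ is a standard exponential plus a nonnegative shift. Thus $w'$ precedes $w$ with probability at most $q_v(w')zp_u(w)/q_v(w)$, and the conditional mean of $J$ is at most $1+p_u(w)/q_v(w)$.

Jensen's inequality now bounds $\mathbb E\log J$ by a conditional mutual information:
$$\mathbb E\log J\le\mathbb E\log\frac{p_U(W)}{q_V(W)}+\mathbb E\log\Big(1+\frac{q_V(W)}{p_U(W)}\Big)\le I(U;W\mid V)+\log2.$$
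Comparing the law of $J$ with the law on $[n]$ proportional to $1/j$ yields
$$\mathsf H(\phi(U)\mid V,\omega)\le\mathsf H(J)\le I(U;W\mid V)+\log(2+2\log n).$$

Given $(V,\phi(U),\omega)$, the node $U$ is uniform on a set of size $b(U,V)$. Therefore
$$\mathbb E\log b(U,V)=\mathsf H(U\mid V)-\mathsf H(\phi(U)\mid V,\omega)\ge\mathsf H(U\mid V,W)-\log(2+2\log n).$$
Fix a value of $\omega$ that attains at least this average. ∎

**Proof of Lemma 3.** A map $\phi$ partitions $E$ into *blocks*, the classes of the equivalence relation generated by $vu\sim vu'$ whenever $\phi(u)=\phi(u')$. The blocks depend only on $G$ and $\phi$.

Let $F$ be any set of more than $Ln^{1+1/k}t^{1-1/k}$ positive edges. Put $\delta=2|F|/n$ and $t_F=(\delta^k/n)^{1/(k-1)}/L$. Then
$$t_F\ge t,\qquad|F|\le Ln^{1+1/k}t_F^{1-1/k}.$$
Take $\phi$ from Lemma 5, so that $\mathbb E\log b(U,V)\ge\log(2t_F)$. By Lemma 1, each block has a single sign.

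Condition on $(U,V)$ lying in a block $Q$. Since $b(U,V)$ is at most the degree of $V$ in $F\cap Q$, the conditional law satisfies
$$2\,\mathbb E\log b(U,V)\le\mathsf H(U\mid V)+\mathsf H(V\mid U)\le\mathsf H(U,V)=\log(2|F\cap Q|).$$
Call $Q$ large if $|F\cap Q|\ge t_F^2$, and let $\pi$ be the fraction of $F$ in large blocks. Averaging over blocks gives
$$\log(4t_F^2)\le\log(2t_F^2)+2\pi\log n,$$
so $\pi\ge c/\log n$. The large blocks are positive, and their number is at most $|F|/t_F^2\le L(n/t)^{1+1/k}$.

Start with all positive edges, remove the large blocks, and repeat. After at most $C\log^2n$ steps, at most $Ln^{1+1/k}t^{1-1/k}$ positive edges remain. Approximate $\sigma$ by the signing that is positive exactly on the removed blocks.

Each step is specified by $\phi$ and by one edge from each large block. The logarithm of the number of choices per step is at most $n\log n+2L(n/t)^{1+1/k}\log n$. Multiplying by the number of steps proves the bound. ∎

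## Appendix B: Statistical Upper Bounds

**Proof of the upper bound in Theorem 1.** The estimate $\hat\sigma=y$ has risk at most $\eta m$. This is at most $\psi$ if $k=1$ or $n\eta<1$. Assume from now on that $k\ge2$ and $n\eta\ge1$.

*Case $\eta\le1/8$.* For $Q\subset E$, put $W(Q)=\sum_{e\in Q}(a_e-1/4)$. Let $\mathcal D(\tau)$ be the set on which $\tau$ and $\sigma$ differ. By (1), at least half of $\mathcal D(\hat\sigma)$ is anomalous. Hence
$$d_H(\hat\sigma,\sigma)\le4\max_{\tau\in\Sigma_\ell(G)}W(\mathcal D(\tau)).$$

We have $\mathbb E\exp(a_e-1/4)\le0.95$. Also, $W(Q)>0$ requires an anomaly in $Q$. So for every fixed $Q$,
$$\mathbb Ee^{W(Q)}\le1,\qquad\mathbb Ee^{W(Q)_+}\le1+\eta e^{3/4}|Q|\,0.95^{|Q|-1}\le1+C\eta.\tag{5}$$

Apply Lemma 4 to $\tau$ with $\delta=(n\eta)^{1/k}$. The *skeleton* of $\tau$ consists of the ordered partition, its marks, and the list of positive bundles of thin parts. This list has at most $\delta n$ items, so there are at most $\exp(C\delta n\log n)$ skeletons. A skeleton fixes $\tau$ except on the bundles of thick parts, of which there are at most $n^2/\delta^{k-1}$.

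On such a bundle $Q$, the disagreement set is either $Q^+=Q\cap\{\sigma=1\}$ or $Q^-=Q\cap\{\sigma=-1\}$. Thus, for all $\tau$ with a given skeleton,
$$W(\mathcal D(\tau))\le W(\mathcal D_0)+\sum_Q\{W(Q^+)_++W(Q^-)_+\},$$
where $\mathcal D_0$ is fixed and all the sets are disjoint. Independence, (5) and Jensen's inequality give
$$\mathbb E\max_\tau W(\mathcal D(\tau))\le C\delta n\log n+C\eta n^2/\delta^{k-1}\le Cn(n\eta)^{1/k}\log n.$$

*Case $\eta>1/8$.* Use Lemma 3 with $t=1/\gamma$, and let $r=Ln^{1+1/k}t^{1-1/k}$. Choose $\tau^0\in\mathcal N$ within distance $r$ of $\sigma$.

Suppose that $\tau$ differs from $\tau^0$ on $h\ge6r$ edges. By A2, the sum of $\tau^0_ey_e$ over these edges has mean at least $\gamma(h-r)-2\gamma r\ge\gamma h/2$. By Hoeffding's inequality, $\tau$ fits $y$ at least as well as $\tau^0$ with probability at most $e^{-\gamma^2h/8}$. A union bound and integration give
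$$\mathbb E\,d_H(\hat\sigma,\sigma)\le7r+8\gamma^{-2}(1+\log|\mathcal N|)\le C\psi\log^4n.\qquad∎$$

**Proof of Theorem 2.** On a graph of girth greater than $\ell$, every signing is $\ell$-balanced. Under the uniform prior with flip probability $\eta$, each edge has Bayes error $\eta$. This gives the lower bound.

For the upper bound, use the greedy spanner of Althöfer et al. (1993). Scan the positive edges, and keep an edge if its ends are at distance at least $\ell$ in the graph kept so far. The kept graph has girth greater than $\ell$. It determines $\sigma$, because an edge of $G$ is positive exactly when its ends are within distance $\ell-1$ in the kept graph. Hence $\log|\Sigma_\ell(G)|\le2\,\mathrm{ex}_\ell(n)\log n$.

For $k\ge2$, Morris and Saxton (2016) proved that at most $2^{C_kn^{1+1/k}}$ graphs on $[n]$ contain no cycle of length $2k$. So also $\log|\Sigma_\ell(G)|\le C_kn^{1+1/k}$, a bound that is trivial for $k=1$.

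A signing at distance $h$ from $\sigma$ fits $y$ at least as well as $\sigma$ with probability at most $e^{-\gamma^2h/2}$. Thus (1) with $\mathcal N=\Sigma_\ell(G)$ has risk at most $2\gamma^{-2}(1+\log|\Sigma_\ell(G)|)$. The bound $m$ is trivial. ∎

## Appendix C: The Lower Bound in Theorem 1

All flip probabilities equal $\eta$ in this section. For an integer $1\le t\le n/2$, take a graph $\Gamma$ from A3 on $\lfloor n/t\rfloor$ nodes. Replace each node by $t$ copies, and each edge by a complete bipartite *cell*. The resulting graph has at least $c_kn^{1+1/k}t^{1-1/k}$ edges.

Whenever a construction has more than $m$ edges, we delete edges until $m$ remain. If a size parameter below is capped at $\lfloor n/2\rfloor$, the construction has order $n^2$ edges before deletion, so the cap costs only a constant factor.

*Case $\eta>1/8$.* Take $t=\min\{\lfloor1/\gamma\rfloor,\lfloor n/2\rfloor\}$, and give each cell an independent uniform sign. A cycle of length at most $\ell$ projects to a closed walk whose edges form a forest in $\Gamma$. It therefore uses each cell an even number of times, and A1 holds.

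The Kullback–Leibler divergence between the two signs of a cell is at most
$$t^2\gamma\log\frac{1+\gamma}{1-\gamma}\le8.$$
By the Bretagnolle–Huber inequality, every edge has Bayes error at least $e^{-8}/4$. This gives the lower bound $c_k\min\{m,n^{1+1/k}\gamma^{-1+1/k}\}$.

Next take $K_{s,n-s}$ with $s=\min\{\lfloor\gamma^{-2}\rfloor,\lfloor n/2\rfloor\}$. For each node on the second side, give all its edges one uniform sign, independently across nodes. Every cycle has an even number of negative edges. The same testing bound gives $c\min\{m,n\gamma^{-2}\}$. Together, the two bounds prove this case.

*Case $\eta\le1/8$.* Take $t=\min\{\lfloor1/(8\eta)\rfloor,\lfloor n/2\rfloor\}$. Consider positive edge sets $H$ that form a matching within each cell.

Every such signing satisfies A1. Indeed, a positive path of length between $2$ and $\ell-1$ projects to a nonbacktracking walk in $\Gamma$. By the girth condition, this walk is a path with nonadjacent ends, so no edge closes it.

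Give $H$ prior weight proportional to $\nu^{|H|}$, where $\nu=\eta/(1-\eta)$. If $Y$ is the observed positive set, the posterior weight is proportional to $\nu^{2|H\setminus Y|}$. Deleting an edge preserves the matching property. Hence each edge has prior probability at most $\nu/(1+\nu)=\eta$ of lying in $H$, and each edge outside $Y$ has posterior probability at most $\nu^2$.

Call two edges neighbors if they share a cell and an endpoint. An edge has at most $2t$ neighbors, and each lies in $Y$ with probability at most $2\eta$. So with probability at least $\eta(1-4t\eta)\ge\eta/2$, a given edge $e$ lies in $Y$ and none of its neighbors does.

On this event, with posterior probability at least $1-2t\nu^2\ge1/2$, no neighbor of $e$ lies in $H$. Given that, $e\in H$ has probability exactly $1/2$. The posterior probability of $e\in H$ is therefore in $[1/4,1/2]$.

Every edge thus has Bayes error at least $\eta/8$, and the risk is at least $c_k\min\{\eta m,n(n\eta)^{1/k}\}$. This is at least $c_k\min\{\eta m,\psi\}$. Indeed, if $n\eta\ge1$, the first term of $\psi$ dominates up to a constant. If $n\eta<1$, then $\eta m\le n(n\eta)^{1/k}$. ∎

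## Appendix D: Analysis of the Algorithms

**Proof of Theorem 3.** Centered walk counts are standard in planted models (Hopkins and Steurer, 2017). The distinction between light and heavy pairs in Step 2 is inspired by Conlon et al. (2021).

In this proof, $n$ denotes the number of nodes after splitting, so $n\Delta\le6m$. Constants may depend on $k$. Put $\delta=\eta\Delta$. For a sufficiently small $c>0$, set
$$\theta=\frac{c\epsilon}{\log n},\quad B=\lceil10\cdot2^k\log n\rceil,\quad\kappa=c\theta^{2k},\quad\beta=\frac1{4k8^kB},\quad\tau=\frac{\kappa\beta^k}2,$$
$$T=\Big\lceil\frac{32}{\theta\kappa\tau}\Big\rceil,\quad p=\frac\theta{(2T+1)B},\quad\Lambda=(2^{k+2}B)^2(16/p)^k.$$

These quantities and their reciprocals are bounded by fixed powers of $(\log n)/\epsilon$. By (4) and $\Delta\le n$,
$$\Delta\delta^{k-1}\ge Kn,\qquad n\ge\delta\ge K,\tag{6}$$
where $K$ exceeds any prescribed fixed power of $(\log n)/\epsilon$ once $C_k$ is large. There are $O(\log n)$ phases and at most $n$ rounds in total, so the running time is polynomial.

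The sign of an active edge has never been read. Conditionally on the past, the flips on active edges are therefore still independent Bernoulli$(\eta)$.

*Step 1: certified signs and degree estimates are correct.* Each statistic in steps 3 and 4 of a round is a sum over walks. Call a walk *genuine* if each of its edges has the true sign required by the corresponding factor.

Condition on the past, the layers and the labels, and suppose that a statistic has no genuine walk. The entry of an edge with the wrong true sign is symmetrically distributed. Multiply all such entries in layer $j$ by a sign $\varepsilon_j$. This preserves the law of the statistic, while its average over $\varepsilon\in\{\pm1\}^k$ is zero. So the statistic is nonpositive with probability at least $2^{-k}$.

The $B$ replicates are conditionally independent. They are therefore all positive with probability at most $n^{-10}$. By a union bound, outside an event of probability $Cn^{-7}$, every successful test has a genuine walk.

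In that case, if $vu$ is certified with sign $s$, there are nodes $u',w$ such that $\sigma_{vu'}=s$ and both $u$ and $u'$ are within positive distance $k-1$ of $w$. Lemma 1 gives $\sigma_{vu}=s$.

Let $\mathcal A$ be the set of active edges, and let $F\subset\mathcal A$ be those that are truly positive. We claim that $F$ has maximum degree at most $D$ at the start of phase $D$. This holds initially.

Suppose it holds for a given phase. At the end of that phase, a row sum of $Z^{+,1}$ is unbiased for the $F$-degree before the draw. Its variance is at most $8(D+\delta)/p\le16D/(\theta p)$, and its summands are at most $2/p$ in absolute value. By Bernstein's inequality and (6), all row sums are within $D/12$ of their means, except with probability $n^{-5}$. Then every node of $F$-degree above $D/2$ has its edges released, and only nodes of $F$-degree at least $D/4$ are selected. This proves the claim by induction.

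*Step 2: many pairs are certified.* Fix a phase in which the degree bound holds. Call a round *busy* if $|F|\ge\theta nD$ after its first step. Put $d_1=2\Delta$ and $d_j=D+\delta\le2D/\theta$ for $j\ge2$. For an interval $I\subset[k]$, write $d_I=\prod_{j\in I}d_j$. We use the same notation for ordered products of matrices.

In a busy round, $F$ contains a subgraph with at least $\theta nD/2$ edges and minimum degree at least $\theta D/2$. Every node of this subgraph has more than $\theta\Delta$ active edges. Hence there are at least $c'\theta^kn\Delta D^{k-1}$ walks with $k$ distinct active edges whose last $k-1$ edges are positive, where $c'$ depends only on $k$. At least half of these walks start with the same sign $s$.

Let $M_1$ be the adjacency matrix of the layer-1 edges of true sign $s$. For $j\ge2$, let $M_j$ be that of the positive layer-$j$ edges. Each of the above walks receives the layers $1,\dots,k$ in order with probability $k^{-k}$. Thus $\mathbb E\|M_{[k]}\|_1\ge2\kappa nd_{[k]}$, whereas $\|M_{[k]}\|_1\le nd_{[k]}$ always. So with probability at least $\kappa$,
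$$\|M_{[k]}\|_1\ge\kappa nd_{[k]}.\tag{7}$$
Condition on such a layering.

Let $\mu_j=M_j+\eta G_j$, where $G_j$ is the adjacency matrix of layer $j$. The row and column sums of $\mu_j$ are at most $d_j$. For one replicate, write the matrix estimating $M_j$ as $Z_j=M_j+\xi_j$. The entries of the $\xi_j$ are centered and independent up to symmetry. Since $\gamma\ge1/2$, they satisfy
$$\mathbb E|\xi_j(e)|\le4\mu_j(e),\qquad\mathbb E\,\xi_j(e)^2\le8\mu_j(e)/p.\tag{8}$$

Call a pair $(v,w)$ *$I$-heavy* if $M_I(v,w)^2>\Lambda^{|I|}\mu_I(v,w)$, and *light* otherwise. Let $h_I$ be the sum of $M_I$ over heavy pairs, divided by $nd_I$. Then $h_I=0$ when $|I|=1$.

By Cauchy–Schwarz and (6), the light entries of $M_{[k]}$ sum to at most
$$n(\Lambda^knd_{[k]})^{1/2}\le\kappa nd_{[k]}/2.$$
So (7) gives $h_{[k]}\ge\kappa/2$. Choose a shortest interval $I=[a,b]$ with $h_I\ge(\kappa/2)\beta^{k-|I|}$. Then $a<b$, $h_I\ge\tau$, and $h_J\le\beta h_I$ for every proper subinterval $J$ of $I$.

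Expand $Z_I-M_I$ over nonempty subsets $S\subset I$. The term for $S$ has a factor $\xi_j$ for each $j\in S$, and a factor $M_J$ for each maximal interval $J$ of $I\setminus S$. Split this term into the part that uses only light entries of the $M_J$, and a remainder.

By (8), the light part at $(v,w)$ has second moment at most
$$(16/p)^k\Lambda^{|I|-1}\mu_I(v,w).$$
Here a factor $2$ per noise layer accounts for the two orientations of an edge. If $(v,w)$ is $I$-heavy, the choice of $\Lambda$ shows that all light parts together have expected absolute value at most $M_I(v,w)/(4B)$.

Every summand of a remainder contains a heavy entry of some $M_J$. By (8) and the bounds on row and column sums, the remainders have total expected $\|\cdot\|_1$ norm at most
$$2^k\cdot k\cdot4^k\,\beta h_I\,nd_I=\frac{h_Ind_I}{4B}.$$

Markov's inequality now gives
$$\sum_{(v,w)\text{ heavy}}M_I(v,w)\Pr\{Z_I(v,w)\le0\}\le\frac{h_Ind_I}{2B}.$$
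Let $P=P_{s,a,b}$ if $a=1$, and $P=P_{+,a,b}$ otherwise. A union bound over the replicates yields
$$\mathbb E\sum_{v,w}M_I(v,w)P(v,w)\ge\tau nd_I/2.\tag{9}$$

*Step 3: many edges are deactivated.* Let $I'=[a+1,b]$, and let $M'_j$ be the part of $M_j$ left unlabelled by the first draw. Put
$$q(v,u)=\sum_wM'_{I'}(u,w)P(v,w)\le d_{I'}.$$
A given walk contains a labelled edge with probability at most $kBp\le\tau/4$. Thus (9) gives
$$\mathbb E\sum_{v,u}M_a(v,u)q(v,u)\ge\tau nd_I/4.$$
Since $\|M_a\|_1\le nd_a$, the expected number of pairs with $M_a(v,u)=1$ and $q(v,u)\ge\tau d_{I'}/8$ is at least $\tau nd_a/8$.

Condition on the first draw. For such a pair, the statistic in step 4 of the round has mean $q(v,u)$. Expand its error over nonempty $S\subset I'$ as before. Each coefficient counts completions of a walk, so it is at most $\prod_{j\in I'\setminus S}d_j\le d_{I'}/\delta$. The sum of the coefficients, weighted by $\prod_{j\in S}\mu_j$, is at most $d_{I'}$. The variance is therefore at most $Cp^{-k}d_{I'}^2/\delta$.

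By Chebyshev's inequality and (6), all $B$ replicates are positive with probability at least $1/2$. The edge is then certified, unless it has already been released. Hence at least $\tau nd_a/32$ edges of $M_a$ are deactivated in expectation.

Consider the potential
$$\Phi=\frac{|\mathcal A|}{n\Delta}+\frac{|F|}{nD}\le1.$$
It never increases during a phase. If $a=1$, then $d_a\ge\Delta$. If $a\ge2$, then $d_a\ge D$ and the deactivated edges lie in $F$. So each busy round lowers $\Phi$ by at least $\kappa\tau/32$ in conditional expectation.

The expected number of busy rounds is thus at most $32/(\kappa\tau)\le\theta T$. With probability at least $1-\theta$, some round is not busy. In that case, at most $8\theta n$ nodes have $F$-degree at least $D/4$ at the end of the phase.

*Step 4: counting errors.* The first steps of all rounds together release at most $\theta n\Delta$ edges, because each node is selected at most once. The draws release at most $\theta m$ edges per phase in expectation. Apart from the failure events of Step 1, the end of a phase releases at most $8\theta n\Delta+\theta m$ edges in expectation. In total, at most $C\theta m\log n$ edges are released in expectation.

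An edge is released before its sign is read. Released edges therefore contribute at most $C\theta\eta m\log n$ expected errors.

Outside the failure events, certified edges are correct, and the final active set contains at most $n\theta\delta\le6\theta\eta m$ positive edges. The failure events contribute at most $Cmn^{-4}$ expected errors. The total is at most $\epsilon\eta m$ when $c$ is small enough. ∎

**Proof of Theorem 4.** We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $\xi$ be a symmetric $N\times N$ matrix whose upper triangular entries are independent, centered and bounded by $2$. If the variances in each row sum to at most $v$, then
$$\Pr(\|\xi\|\ge C\sqrt v+x)\le Ne^{-cx^2}.$$

Apply this to $\xi=y-\mathbb Ey$ before the adversarial flips, with $N=2n$ and $v=4\eta\Delta$. With probability at least $1-n^{-3}$, we have $\|\xi\|\le\lambda$.

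Let $X$ be the matrix of Lemma 2 for the split graph. The optimality of $\hat X$ and trace duality give
$$\begin{aligned}\gamma\sum_e|\hat X_e-X_e|&\le\sum_e(\mathbb Ey_e)(X_e-\hat X_e)\\&\le\lambda(\|X\|_*-\|\hat X\|_*)+\lambda\|\hat X-X\|_*+2m_0\\&\le2\lambda\|X\|_*+2m_0.\end{aligned}$$
Each misclassified edge has $|\hat X_e-X_e|\ge1/2$. Substituting $\|X\|_*\le2(2n)^{1+1/(2k)}$ and $n\Delta\le2m+n$ completes the proof. ∎
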